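# THE COST OF DECENTRALIZATION IN APPROXIMATING SADDLE POINTS AND EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $Q=[-1,1]^N$, let $|\cdot|$ be the Euclidean norm, and let $\Pi$ be the projection on $Q$. A *field* is a map $E:Q\to\mathbb R^N$ with $|E(z)|\le1$ and $|E(z)-E(z')|\le|z-z'|$. Participant $i$ controls $z_i$. His *signal* $E_i(z)$ is the marginal profit of an activity or the excess demand for a good. The leading example is $z=(X,Y)$, $E=(F_X,-F_Y)$, for a saddle function $F$. Call $z$ an *$\varepsilon$-equilibrium* if $R(z)\le\varepsilon$, where

$$R(z)=|\Pi(z+E(z))-z|.\tag{1}$$

Arrow and Hurwicz [1] let each $z_i$ move at the rate $E_i(z)$. They prove local convergence by showing that the distance to the saddle point cannot grow. The global form of their inequality is that, for some $\bar z\in Q$,

$$E(z)\cdot(z-\bar z)\le0\quad\text{for all }z\in Q.\tag{2}$$

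This is now called the Minty condition. It is also the basis of the stability theorem for competitive markets in [2]. It holds *strictly* if equality occurs only at $\bar z$. A *slice* of $E$ is the field obtained by fixing some coordinates and discarding their signals. If $F$ is concave in $X$ and convex in $Y$, then (2) holds on every slice.

The merit claimed for the method in [1] is that each participant needs only his own signal. We ask what this restriction costs, in comparison with a planner who sees all the signals. The answer has two parts.

* If (2) holds on every slice, the cost is polynomial. Participants who see only their own signals, and have no other means of communication, can find an $\varepsilon$-equilibrium in a number of rounds polynomial in $N$ and $\log(1/\varepsilon)$.
* If only (2) is assumed, the cost can be exponential. With $N$ polylogarithmic in $1/\varepsilon$, a planner needs polylogarithmically many rounds. Every decentralized process needs $\varepsilon^{-2}$ rounds in the worst case, up to logarithmic factors, and a gradient method attains this bound. A superpolynomial separation persists when $E$ is the gradient of a single function.

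The two benchmarks are known. Korpelevich's extragradient method [3] is decentralized and has the rate $\varepsilon^{-2}$ under (2); see [4], and [5] for its use in price adjustment. Anagnostides, Farina, Sandholm and Zhang [6] showed that (2) suffices for a polynomial central algorithm.

Fast own-market rules have been found for special economies, for example by Cole and Fleischer [7]. For general concave problems, the bounds known to us for such rules are polynomial in $1/\varepsilon$ or in a condition number, or exponential in $N$. The impossibility theorem of Saari and Simon [8] concerns rules without memory. The exponential lower bounds of [9], [10] and [11] bind a planner as well, so they do not measure the cost of decentralization.

Several devices below have earlier sources. Signalling through play appears in [12] and [13]. Here the channels may be absent, one-way, or usable only at special profiles, and they must be discovered. Lemma 2 adapts the map without approximate fixed points of Lin and Sternfeld [14] and the hidden paths of [9] and [15]. Lemma 3 is a hidden valley in the manner of [16]. Concealment by random directions is standard; see [17]. The main new step is to join such pieces by a betting system in which information passes in only one direction.

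## 2. Description of the Processes.

In round $t=1,2,\dots$ a profile $z(t)\in Q$ is played. The numbers $N$ and $\varepsilon$ are known to all, and the field is unknown.

A *planner* chooses $z(t)$ as a function of all earlier vectors $E(z(s))$. In a *decentralized process*, participant $i$ chooses $z_i(t)$ as a measurable function of $i$, $t$ and his own earlier signals $E_i(z(s))$. A randomized process may also use a random seed common to all participants. Memory and computation are unrestricted, and only rounds are counted. A process *reaches* an $\varepsilon$-equilibrium when it plays one.

Since $\Pi$ acts on each coordinate separately, the extragradient method

$$w=\Pi\big(z+\tfrac12E(z)\big),\qquad z^+=\Pi\big(z+\tfrac12E(w)\big)\tag{1}$$

is decentralized. It uses two rounds for each step.

## 3. Theorem.

*Let $0<\varepsilon<1/2$. The constant $c>0$ and all implied constants are absolute.*

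**(a)** *On every field satisfying (1.2), a planner reaches an $\varepsilon$-equilibrium in $O(N\log(N/\varepsilon))$ rounds, and the process (2.1) reaches one in $O(N/\varepsilon^2)$ rounds.*

**(b)** *There is a deterministic decentralized process which, on every field satisfying (1.2) on every slice (the field itself included), stops at an $\varepsilon$-equilibrium after $O(N^{12}\log^2(N/\varepsilon))$ rounds. This remains true if each observed signal has an arbitrary error of at most $\delta=\varepsilon^2/(1000N^4)$.*

**(c)** *For every sufficiently small $\varepsilon$ there is an $N=O(\log^3(1/\varepsilon))$ with the following property. For every decentralized process, randomized or not, there is a field satisfying (1.2) strictly on which, with probability at least $3/4$, the process reaches no $\varepsilon$-equilibrium in the first*

$$\frac{c}{\varepsilon^2\log^9(1/\varepsilon)}$$

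*rounds, although signals are observed exactly.*

**(d)** *Statement (c) also holds for fields of the form $E=\nabla g$, with $N=O(\log(1/\varepsilon))$ and with $\exp\big(c\sqrt{\log(1/\varepsilon)}\big)$ as the number of rounds.*

Part (a) is essentially contained in [3], [4] and [6]. It is included for comparison and because (b) needs a version that tolerates errors.

## 4. Proof.

### Part (a).

Coordinate by coordinate, $R(z)\le2|\Pi(z+\frac12E(z))-z|$. For (2.1), the projection inequality and (1.2) give

$$|z^+-\bar z|^2\le|z-\bar z|^2-|z^+-z|^2+E(w)\cdot(z^+-w).$$

Also $E(z)\cdot(z^+-w)\le2(w-z)\cdot(z^+-w)$ and $|E(w)-E(z)|\le|w-z|$. Hence

$$|z^+-\bar z|^2\le|z-\bar z|^2-\tfrac34|w-z|^2\le|z-\bar z|^2-\tfrac3{16}R(z)^2 .$$

Summation proves the second assertion. The first follows from the next lemma, whose cut is that of [6].

**Lemma 1.** *Let a field on $[-1,1]^n$ satisfy (1.2), and let $0<\varepsilon'<1/2$. A deterministic planner who observes it with Euclidean error at most $\nu=\varepsilon'^2/(96\sqrt n)$ can stop at an $\varepsilon'$-equilibrium within $O(n\log(n/\varepsilon'))$ rounds.*

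*Proof.* Write $\hat E$ for observed values. Keep a convex body, initially the cube. Play its centroid $z$, and put $w=\Pi(z+\frac12\hat E(z))$. If $|w-z|\le\varepsilon'/4$, stop; then $R(z)\le\varepsilon'/2+\nu\le\varepsilon'$. Otherwise play $w$, and retain only the points $v$ with $\hat E(w)\cdot(v-z)\ge0$.

In the latter case $\hat E(z)\cdot(w-z)\ge2|w-z|^2$ and $|w-z|\le1$. By (1.2),

$$E(w)\cdot(\bar z-z)\ge E(w)\cdot(w-z)\ge|w-z|^2-\nu\ge\varepsilon'^2/16-\nu .$$

The cube has diameter $2\sqrt n$ and $3\sqrt n\,\nu=\varepsilon'^2/32$. It follows that $\hat E(w)\ne0$, and that every point of the cube within $\varepsilon'^2/32$ of $\bar z$ is retained. These points fill at least the fraction $(\varepsilon'^2/(64\sqrt n))^n$ of the cube.

By Grünbaum's theorem [18], a half-space bounded by a hyperplane through the centroid contains at most the fraction $1-1/e$ of a convex body. The bound follows. ∎

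### Part (b).

Each participant keeps a *current value*, initially $0$. There are $N^2$ phases. Each phase has $N^2$ turns, indexed by the pairs $(a,l)\in\{1,\dots,N\}^2$ in lexicographic order. Every operation has a length fixed in advance, so that all participants can follow the schedule.

*Trials and links.* Each turn ends with $N$ *trials*, one for each $j=1,\dots,N$. In the trial of $j$, the current profile is played, then $j$ may change his current value, and then the current profile is played again. Everyone records his own two actions and observations.

A participant $i\ne j$ *notices* $j$ if his two observations differ by more than $4\delta$. From the next phase on, there is then a *link* from $j$ to $i$. If $i$ does not notice $j$, then $E_i$ has changed by at most $6\delta$. If $j$ does not move, nobody notices him.

*Polls.* Suppose every participant holds a bit. Replay the trials of all earlier phases, one round each; there are at most $N^5$ of them. In the replay of a trial of $j$, the others repeat their recorded actions, and $j$ takes his first or second action according to his bit.

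If $i$ noticed $j$ in that trial, his new observation is within $2\delta$ of exactly one of his two recorded ones. He therefore reads the bit. Thus one bit crosses every link, although neither the sender nor any third party need know which links exist.

Let $A(i)$ consist of $i$ and all participants from whom a directed path of links leads to $i$. Repeat the replay $N$ times, each participant replacing his bit by the maximum of it and the bits received. Then each $i$ learns the maximum of the original bits over $A(i)$. Call this a *poll*. It takes at most $N^6$ rounds.

*Coalitions.* Each phase begins with one poll for each ordered pair $(j,k)$. In it, $k$ reports whether he has a link from $j$, and all others report $0$. Participant $i$ thereby learns all links entering members of $A(i)$. He can then compute $A(i)$, his *coalition*

$$C(i)=\{k\in A(i):i\in A(k)\},$$

and its *rank* $(\#A(i),\min C(i))$. Coalitions partition the participants and have distinct ranks. A member of $A(i)$ outside $C(i)$ has a lower rank than $i$.

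*Turns.* Turn $(a,l)$ belongs to the coalition $S$ of that rank, if there is one. Call $S$ *due* if it has not yet acted with its present membership, or if some member has noticed an outsider since $S$ last acted. The members determine this by $N$ polls.

If $S$ is due, it *acts*. It runs Lemma 1, with $\varepsilon'=\varepsilon/(2\sqrt N)$, on the slice in which all outsiders hold their current values. After each round of that method, the members round their observations to multiples of $\delta$ and share them by $O(N\log(1/\delta))$ polls, one for each participant and binary digit.

The shared vector has error at most $2\delta\sqrt{\#S}$, which Lemma 1 allows. All members therefore compute the same next point. In the trials that close the turn, they adopt the resulting $\varepsilon'$-equilibrium as their current values. Nobody else moves. Participants with nothing to do play their current values, or report $0$ and relay in polls.

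*Correctness.* The sum $\sum_i\#A(i)$ starts at $N$, never decreases, and is at most $N^2$. Hence there is a phase whose new links enlarge no $A(i)$.

In this phase, anyone who moves after the turn of $S$ has a higher rank than $S$, and so lies outside $A(i)$ for $i\in S$. No member of $S$ notices him, since that would enlarge $A(i)$. Thus no coalition is due at the end of the phase. The coalitions are unchanged, and nobody moves again.

Let $z$ be the final current profile, which is played in the last round. Since a coalition $S$ last acted, its coordinates have been fixed. At most $N^3$ moves have been made in that time, and its members have noticed none. Each of their signals has therefore changed by at most $6N^3\delta$. Consequently

$$R(z)\le\sqrt N\,\varepsilon'+6N^{7/2}\delta\le\varepsilon .\tag{1}$$

There are $N^4$ turns, each with $O(N^2\log^2(N/\varepsilon))$ polls of at most $N^6$ rounds. This dominates the other operations and proves (b).

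### Preparation for parts (c) and (d).

Let $T$ be a large integer. We shall draw a field at random and show that each deterministic process fails for $T$ rounds with probability at least $3/4$. Averaging over the seed then gives, for each randomized process, one field on which it fails with that probability.

Put

$$\tau=1/100,\qquad M=2T+2,\qquad d=\lceil32\tau^{-2}\ln T\rceil .$$

Let $u=(u_0,\dots,u_M)$ consist of independent uniform vectors in $\{\pm d^{-1/2}\}^d$. Let $\pi$ be the projection of $\mathbb R^d$ on the ball of radius $2$ about $0$. By Hoeffding's inequality, for each fixed $y$,

$$\Pr\{u_l\cdot\pi(y)>\tau\}\le e^{-d\tau^2/8}\le T^{-4}.\tag{2}$$

In particular, the event $\Omega$ that $|u_k\cdot u_l|\le\tau$ for all $k\ne l$ has probability $1-o(1)$. Call $y$ *$j$-shallow* if $u_l\cdot\pi(y)\le\tau$ for all $l>j$.

The field will depend on $u$ and on an independent random point $\xi$, which serves as $\bar z$. We analyze a *rehearsal*, in which the process is run on substitute signals. The substitute signals of round $t$ will depend on $u$ only through $u_0,\dots,u_{2t+2}$. The rehearsal profile $z(t)$ is then a function of $\xi,u_0,\dots,u_{2t}$. By (2) and a union bound:

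> **(S)** If $O(\ln^2T)$ points of $\mathbb R^d$ are computed from $z(t)$ and $\xi$ in each round $t\le T$, then with probability $1-o(1)$ the event $\Omega$ holds and, for every $t\le T$, all points of round $t$ are $2t$-shallow.

If the true signals agree with the substitutes at $z(1),\dots,z(T)$, then by induction the true run coincides with the rehearsal.

**Lemma 2.** *There is a map $H:\mathbb R^d\to\mathbb R^d$, depending on $u$ and Lipschitz with an absolute constant, of the form*

$$H(y)=\frac{y-\Phi(y)}{\max\{\tau,|y-\Phi(y)|\}},\qquad|\Phi(y)|\le1 .\tag{3}$$

*In particular $|H|\le1$ and $H(y)\cdot y\ge-1$. If $\Omega$ holds and $y$ is $j$-shallow with $j\le M-2$, then $|H(y)|=1$ and $H(y)=H^j(y)$, where the map $H^j$ depends only on $u_0,\dots,u_{j+2}$.*

*Proof.* Let $e_0,e_1,\dots$ be the unit vectors of $\ell^1$. Let $\gamma(\theta)$, $\theta\ge0$, interpolate linearly between the values $\gamma(k)=e_k$. Let $\mathcal K$ be the set of vectors $b=(\sigma/4)\gamma(\theta)$ with $\sigma,\theta\ge0$. These are the non-negative vectors supported within two adjacent indices.

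With $q(\theta)=\min\{1,(\theta-2)_+\}$, define $\varphi:\mathcal K\to\mathcal K$ by

$$\varphi(b)=\begin{cases}(1-\sigma q(\theta))\,e_0,&0\le\sigma\le1,\\(1-(2-\sigma)q(\theta))\,\gamma((\theta-3)_+),&1\le\sigma\le2,\\ \gamma((\theta-3+5(\sigma-2))_+),&2\le\sigma\le3,\\ \gamma(\theta+2),&\sigma\ge3.\end{cases}$$

The formulas agree where they meet; at $\sigma=1$ this is because $\theta\le3$ or $q(\theta)=1$. Also $\|\varphi\|_1\le1$.

The derivatives satisfy $\|\varphi_\sigma\|_1\le10$ and $\|\varphi_\theta\|_1\le3\sigma$. On each quadrant of $\mathcal K$, the partial derivatives of $\sigma$ and $\theta$ with respect to the coordinates of $b$ are bounded by $4$ and $4/\sigma$. Any $b,b'\in\mathcal K$ are joined through their coordinatewise minimum by two segments, each within a quadrant, of total length $\|b-b'\|_1$. Hence $\varphi$ is $52$-Lipschitz in $\ell^1$.

We claim that

$$\|\varphi(b)-b\|_1\ge1/4 .\tag{4}$$

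If $2\le\sigma\le3$, or if $\sigma\le2$ and $\theta\le2$, then $\|\varphi(b)\|_1=1$ and $\|b\|_1\le3/4$. In all other cases $b$ and $\varphi(b)$ have disjoint supports, and their norms add up to at least $\sigma/4+(1-\sigma)_+\ge1/4$. This proves (4).

For $y\in\mathbb R^d$ and $0\le k\le M$ put

$$a_k=u_k\cdot\pi(y),\qquad b_k=\Big(a_k-\max\big\{\tau,\max_{|l-k|\ge2}a_l\big\}\Big)_+ .\tag{5}$$

Two non-adjacent coordinates of $b$ cannot both be positive, so $b\in\mathcal K$. Define $\Phi(y)=\sum_{k\le M}\varphi(b)_k\,u_k$.

The map $a\mapsto b$ is $2$-Lipschitz in the maximum norm, and a difference of two of its values has at most four non-zero coordinates. So $\Phi$ and $H$ are Lipschitz with absolute constants.

Define $H^j$ in the same way, with $a_l$ replaced by $0$ for $l>j$. Then $b$ is supported in $\{0,\dots,j\}$ and $\varphi(b)$ in $\{0,\dots,j+2\}$. At a $j$-shallow point the replacement does not change $b$, so $H=H^j$ there.

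Finally, suppose that $|y-\Phi(y)|<\tau$ at such a point and that $\Omega$ holds. Then $\pi(y)=y$, and $|a_k-\varphi(b)_k|\le2\tau$ for all $k$. The map $a\mapsto b$ sends $\varphi(b)$ to the vector with coordinates $(\varphi(b)_k-\tau)_+$. Hence $|b_k-\varphi(b)_k|\le5\tau$, and $\|b-\varphi(b)\|_1\le20\tau<1/4$. This contradicts (4). ∎

### Part (c).

The participants are divided into blocks. Each block contributes to the left side of (1.2) an amount which, from its own standpoint, is the outcome of a bet on the unknown $\xi$. Lemma 2 prevents it from declining the bet. The stakes depend on the outcomes in earlier blocks, in such a way that the total almost always has the right sign. The field need disclose a block's part of $\xi$ to that block only in the rare remaining cases.

*The field.* Put

$$r=\lceil1152\,d\ln T\rceil,\qquad N=(r+1)d,\qquad\eta=\frac1{3\sqrt d},\qquad\alpha=T^{-1/2}.$$

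Write $z=(z^0,\dots,z^r)$ with blocks in $[-1,1]^d$. Let $\xi^0=0$, and let $\xi^1,\dots,\xi^r$ be independent and uniform in $\{\pm\frac12\}^d$. For $1\le k\le r$ define

$$h_k=H(rz^k),\qquad s_k=\eta\,h_k\cdot(z^k-\xi^k),\qquad W_k=\prod_{l=1}^k(1-s_l),\qquad W_0=1 .$$

Note that $|s_k|\le1/2$. Define $V=(V^0,\dots,V^r)$ by

$$V^0=\alpha H(z^0/\alpha),\qquad V^k=4\alpha^2\eta\,W_{k-1}h_k .\tag{6}$$

Since $W_{k-1}s_k=W_{k-1}-W_k$, the sum over blocks telescopes:

$$V\cdot(z-\xi)\ge-\alpha^2+4\alpha^2(1-W_r).\tag{7}$$

Now let

$$m=\max\Big\{4W_r,\ \max_k\frac{W_k}{30T}\Big\},\qquad\chi=\min\{1,(1-\log_2m)_+\},$$

$$E=-\Lambda^{-1}\big[\chi V+(1-\chi)(z-\xi)\big].\tag{8}$$

Where $\chi>0$ we have $m<2$, so $W_r<1/2$, and the right side of (7) exceeds $\alpha^2$. Thus (1.2) holds strictly with $\bar z=\xi$.

It remains to choose $\Lambda$. Each $s_k$ is $O(r)$-Lipschitz in $z^k$. Hence each $\ln W_k$, and also $\chi$, is $O(r^{3/2})$-Lipschitz. Where $\chi>0$ we have $\alpha^2W_k\le60$, so there $|V|=O(r^{1/2})$ and $V$ is locally $O(r^2)$-Lipschitz. Finally $|z-\xi|\le2\sqrt N$. So $E$ is a field for some $\Lambda\ge100$, independent of $u$ and $\xi$, with

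$$\Lambda=O(r^{3/2}N^{1/2})=O(\ln^{9/2}T).\tag{9}$$

*The rehearsal.* In round $t$ use the signals $-V/\Lambda$, computed with $H^{2t}$ in place of $H$. The signal of block $k$ then involves only $u$, the blocks $z^0,\dots,z^k$, and $\xi^1,\dots,\xi^{k-1}$. Since the process is decentralized, induction on $t$ gives:

$$z^k(t)\text{ is a function of }u,\xi^1,\dots,\xi^{k-1}.\tag{10}$$

Fix $t$, and evaluate $h_k,s_k,W_k$ at $z(t)$ with the true $H$. Let $\mathbb E_k$ denote expectation given $u,\xi^1,\dots,\xi^{k-1}$. By (10) and Lemma 2,

$$\mathbb E_ks_k=\eta\,h_k\cdot z^k\ge-\frac1r,\qquad\mathbb E_ks_k^2\ge\frac{|h_k|^2}{36d}.\tag{11}$$

By the first relation, $W_k(1+1/r)^{-k}$ is a non-negative supermartingale. The maximal inequality yields

$$\Pr\{\max_kW_k>30T\}\le\frac e{30T}.\tag{12}$$

For $|s|\le1/2$ we have $\sqrt{1-s}\le1-s/2-s^2/16$. Let $I$ be the indicator that $|h_k|=1$ for all $k$. Successive conditioning and (11) give

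$$\mathbb E\big[I\sqrt{W_r}\big]\le\Big(1+\frac1{2r}-\frac1{576d}\Big)^r\le2T^{-2}.$$

Hence

$$\Pr\{I=1,\ W_r>1/4\}\le4T^{-2}.\tag{13}$$

Apply (S) to the points $z^0(t)/\alpha$ and $rz^k(t)$, and sum (12) and (13) over $t\le T$. With probability at least $1-e/30-o(1)\ge3/4$, the following hold in every round: $H$ agrees with $H^{2t}$ and has norm $1$ at all these points, and $m\le1$. Then $\chi=1$ in every round, and the true run is the rehearsal.

*The residual.* In each of these rounds, block $0$ of $E$ has norm $\alpha/\Lambda$. By (3) it points from $z^0$ toward $\alpha\Phi(z^0/\alpha)$. That point lies in the cube, at distance at least $\alpha\tau\ge\alpha/\Lambda$ from $z^0$. So the projection does not shorten this step, and

$$R(z(t))\ge\frac1{\Lambda\sqrt T}\qquad(t\le T).$$

By (9), this exceeds $\varepsilon$ when $T=\lfloor c\,\varepsilon^{-2}\ln^{-9}(1/\varepsilon)\rfloor$ and $c$ is small. Also $N=O(\ln^3T)$. This proves (c).

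### Part (d).

In a gradient field, the influence of one block on another is accompanied by a reverse influence. We shall confine the reverse influence to thin walls whose positions the affected participants do not know. First we need a gradient counterpart of Lemma 2.

**Lemma 3.** *There is a function $h$ of $x=(\theta,y)\in\mathbb R\times\mathbb R^d$, depending on $u$, whose gradient is $O(M^2)$-Lipschitz and which equals $|x|^2/2$ for $|x|\ge M+13$. If $\Omega$ holds and $y$ is $j$-shallow with $j\le M-2$, then $|\nabla h(x)|\ge1/20$ and $\nabla h(x)=G^j(x)$, where the map $G^j$ depends only on $u_0,\dots,u_{j+1}$.*

*Proof.* Put $u_{-1}=0$. Let $\Gamma(\theta)$ be a smooth curve which is $0$ for $\theta\le10$, traverses the segment $[u_{k-1},u_k]$ during $[10+k,11+k]$ for $0\le k\le M$, and then stays at $u_M$. We can take $|\Gamma'|\le4$ and $\Gamma''=O(1)$.

Let $B(\theta)$ be $(\theta+2)_+^2$ times a smooth cutoff that falls from $1$ to $0$ on $[M+10,M+11]$. Define

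$$\zeta=(1-16|y-\Gamma(\theta)|^2)_+,\qquad h=\tfrac12|x|^2-B\zeta^2 .$$

The first assertions are immediate. With $P=64B\zeta\,(y-\Gamma)$, we have

$$h_y=y+P,\qquad h_\theta=\theta-B'\zeta^2-P\cdot\Gamma' .$$

Suppose that $\Omega$ holds, $y$ is $j$-shallow, and $\theta>j+12$. Some $u_l$ with $l>j$ has weight at least $1/2$ in $\Gamma(\theta)$. If $\zeta>0$, then $|y|\le5/4$ and $u_l\cdot y\ge1/4-\tau>\tau$, which is excluded. So $\zeta=0$. We may therefore take $G^j(x)=\nabla h(x)$ for $\theta\le j+12$, and $G^j(x)=x$ otherwise.

Now suppose that $|\nabla h(x)|<1/20$ with $y$ $j$-shallow. If $\zeta=0$ or $\theta\le-2$, then $\nabla h=x$. But $|x|<1/20$ forces $\zeta>0$ and $\theta>-2$. Hence $\zeta>0$, $-2<\theta\le M+10$, and $B'=2(\theta+2)$. There are two cases.

* If $\theta\le10$, then $\Gamma=\Gamma'=0$ and $|y|\le|h_y|<1/20$. So $\zeta^2>0.9$ and $h_\theta<-2$, a contradiction.
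* If $\theta>10$, then $|P|\le5/4+1/20$, and therefore $|\theta-B'\zeta^2|<6$. If $|y-\Gamma|\le1/20$, then $\zeta^2>0.9$ and $B'\zeta^2-\theta>11$. Otherwise the bound on $P$ gives $\zeta\le1/(2B)$, and $\theta-B'\zeta^2>9$. Both are contradictions. ∎

*The field.* Put

$$\kappa=1/T,\qquad\lambda=\frac\kappa{M+13},\qquad\beta=\frac{\kappa\lambda}{80},\qquad\psi(x)=\lambda^2h(x/\lambda).$$

Then $\nabla\psi(x)=x$ for $|x|\ge\kappa$, so that everywhere

$$\nabla\psi(x)\cdot x\ge-\kappa|\nabla\psi(x)|.\tag{14}$$

Take $r=\lceil5\ln T\rceil$ blocks $z^1,\dots,z^r$ of dimension $d+1$, so that $N=O(\ln^2T)$. Let $\xi$ be uniform in $[-\frac12,\frac12]^N$, and put

$$s_k(z)=\nabla\psi(z^k)\cdot(z^k-\xi^k).$$

Choose a bound $L$ for all $|s_k|$ on $[-2,2]^N$. Choose $\Delta$, with $1/\Delta$ a positive integer, so that each $s_k$ varies by at most $\beta$ between points of that cube at maximum-norm distance at most $\Delta$. Put $K=1+2L/\beta$. The numbers $L$, $1/\Delta$ and $K$ can be taken to be $T^{O(1)}$ and independent of $u$ and $\xi$.

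For a point $v\in[-2,2]^N$ of the grid $\xi+\Delta\mathbb Z^N$, let $k(v)$ be the first $k$ with $s_k(v)\ge2\beta$. Define

$$f_v(z)=\sum_{k\le k(v)}K^k\psi(z^k),$$

or $f_v(z)=\frac12|z-\xi|^2$ if there is no such $k$. In both cases, for $z\in Q$,

$$\nabla f_v(z)\cdot(z-\xi)>0\quad\text{if }\|z-v\|_\infty\le\Delta,\ z\ne\xi .\tag{15}$$

Indeed, in the first case, with $k=k(v)$, the left side is at least $K^k\beta-LK^k/(K-1)=K^k\beta/2$.

Let $p=T^{-2}$. Take a smooth even function $\omega$, non-increasing on $[0,\infty)$, equal to $1$ on $[0,\frac12-p]$ and to $0$ beyond $\frac12+p$, whose integer translates sum to $1$. Its first two derivatives can be taken to be $O(p^{-2})$. Put $\omega_v(z)=\prod_i\omega((z_i-v_i)/\Delta)$ and

$$f(z)=\sum_v\omega_v(z)\Big[f_v(z)+\frac A\Delta\|v-\xi\|_1\Big],\qquad E=-\nabla f/\Lambda .\tag{16}$$

Here $A=T^{O(r)}$ is a fixed bound for all the values $2|f_v(z)|$ on $Q$. By the product form of $\omega_v$, the sums $\sum_v|\partial_i\omega_v|$ and $\sum_v|\partial_i\partial_j\omega_v|$ are $T^{O(1)}$. So a fixed $\Lambda=T^{O(r)}$, with $\Lambda\ge K$, makes $E$ a field with $|E|\le1/2$.

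Say that $z_i$ is *in a wall* if $(z_i-\xi_i)/\Delta$ is within $p$ of $\mathbb Z+\frac12$. The terms of $\partial_if$ containing $\partial_i\omega_v$ vanish unless $z_i$ is in a wall. If it is, pair the grid points that differ only in coordinate $i$ and lie next to that wall on opposite sides.

Within a pair the values of $\partial_i\omega_v$ are opposite. For the point farther from $\xi$, this derivative is zero or has the sign of $z_i-\xi_i$, and the bracket in (16) is at least as large, by the choice of $A$. These terms therefore contribute a non-negative amount to $\nabla f\cdot(z-\xi)$. With (15), this proves (1.2) strictly.

*The rehearsal.* Let $v$ be the grid point nearest to $z$, with ties broken upward in each coordinate. Give block $k$ the signal $-K^k\nabla\psi(z^k)/\Lambda$ if $s_l(v)<2\beta$ for all $l<k$, and the signal $0$ otherwise. In round $t$, compute all of this with $G^{2t}$ in place of $\nabla h$. Then (10) holds again.

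By (10), each $z_i(t)$ is independent of $\xi_i$, and so lies in a wall with probability $2p$. The probability that this ever happens is at most $2pNT=o(1)$.

Next, condition on $u,\xi^1,\dots,\xi^{k-1}$. Suppose that $\nabla\psi(z^k(t))$ has norm at least $\lambda/20$, and let $n$ be its unit direction. The variable $n\cdot\xi^k$ is symmetric. Its density is at most $\sqrt{d+1}$, since some coordinate of $n$ has modulus at least $1/\sqrt{d+1}$. So $n\cdot\xi^k\le-2\kappa$ with probability at least $1/3$, and then (14) gives $s_k(z(t))\ge4\beta$.

Hence the probability that all $r$ gradients in round $t$ have norm at least $\lambda/20$, while all $s_k(z(t))<4\beta$, is at most $(2/3)^r\le T^{-2}$.

Apply (S) to the $y$-parts of $z^k(t)/\lambda$ and $v^k/\lambda$, and use Lemma 3. With probability $1-o(1)$, the following hold in every round:

* $G^{2t}$ agrees with $\nabla h$ and has norm at least $1/20$ at these points;
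* no coordinate is in a wall;
* some $s_k(z(t))\ge4\beta$, so that $k(v)$ exists.

Then $\nabla f=\nabla f_v$ at $z(t)$, and the true run is the rehearsal.

*The residual.* In these rounds block $1$ of $E$ is $-K\nabla\psi(z^1)/\Lambda$. The projection does not shorten this step: either $|z^1|<\kappa$ and the step has length at most $1/2$, or the step contracts $z^1$ toward $0$. Hence

$$R(z(t))\ge\frac\lambda{20\Lambda}\ge\exp(-C\ln^2T)$$

for an absolute constant $C$. Taking $T=\lfloor\exp(c\sqrt{\ln(1/\varepsilon)})\rfloor$ with $c$ small, and $g=-f/\Lambda$, proves (d) and the theorem. ∎

## 5. Remarks on the Hypotheses of the Theorem.

The hypothesis of (b) holds whenever

$$E(z')\cdot(z-z')\le0\quad\text{implies}\quad E(z)\cdot(z-z')\le0 .\tag{1}$$

Indeed, every slice has an equilibrium $z'$ by Brouwer's theorem, and (1) turns its equilibrium inequality into (1.2).

If $F$ is concave in $X$ and convex in $Y$, then $(E(z)-E(z'))\cdot(z-z')\le0$, which implies (1). In that case $R(X,Y)\le\varepsilon$ gives, by the projection inequality,

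$$\max_{X'}F(X',Y)-\min_{Y'}F(X,Y')\le3\sqrt N\,\varepsilon .$$

No definiteness, uniqueness, or condition on corners is required.

Part (d) shows that the hypotheses of the local theorem in [1] do not suffice for (b), even together with (1.2). Near its interior maximum $\xi$, the function $g$ equals $-|z-\xi|^2/(2\Lambda)$, so it is analytic there with a negative definite Hessian.

The process in (b) uses a common clock, numbered participants, memory, and cooperation in signalling. It shows what the information permits and is not offered as a description of actual markets. The exponent $12$ has not been optimized. The lower bounds hold even with all these advantages. For the dimensions considered, the bound in (c) is sharp up to logarithmic factors, by (a). We do not know whether the bound in (d) is sharp.

## 6. Economic Interpretation.

In the economy of [1], each manager observes the marginal profit of his activity, and each price-fixer observes the excess demand in his market. Suppose that utility is concave, that input requirements are convex, that both have Lipschitz derivatives, and that bounds on optimal activity levels and prices are known.

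After a change of units, part (b) applies to the ordinary Lagrangian, the linear case included. These officials can then compute the optimum to $k$ digits in a number of rounds polynomial in $k$ and the number of officials. They need no messages beyond the effects of their own trial decisions.

The fields of part (c) arise in exchange economies. Take prices $p_i=2+z_i$, add a numéraire of price $1$, and give it the excess demand $-p\cdot E$. Debreu [19] proved that a continuous function of positive prices which is homogeneous of degree zero and obeys Walras' law agrees, on any given compact set of positive prices, with the excess demand of some exchange economy. This applies to $E$, extended beyond $Q$ by composition with $\Pi$.

On the price box, (1.2) is the weak axiom of revealed preference between the equilibrium and every other price system. Condition (5.1) is its counterpart for every pair of price systems. Under either condition, tâtonnement never moves away from $\bar z$, and a planner finds an equilibrium quickly. Under the second, separate price-fixers can also do so in polynomially many rounds. Under the first alone, they may need exponentially longer than the planner, and in these economies no rule based on a market's own excess demand improves on the gradient method (2.1) by more than logarithmic factors in the worst case.

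Part (d) shows that a separation can also arise with a single non-concave social utility, when the central board announces only marginal valuations. The stability of a decentralized process thus does not imply that decentralization is cheap, whereas concavity does.
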